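# The Biased Policy Gradient Can Be Exponentially More Efficient Than the Exact One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted policy gradient of Baxter and Bartlett is a biased gradient of the average reward, and its bias is usually accepted in return for lower variance. We show that discounting also buys a global guarantee which the exact gradient cannot have. Consider tabular policies in an MDP with $n$ states and rewards in $[0,1]$, where the bias vector of an optimal policy has span $B$. With a suitable discount factor and a floor on the action probabilities, projected ascent on the biased gradient comes within $\varepsilon$ of the optimal average reward, on average over $Mn$ iterations. The factor $M$ is exponential in $(1+B)/\varepsilon$, up to logarithms, and otherwise depends only on the number of actions. No mixing time or coverage coefficient enters. The same reward is earned along a single sample path of $O(M^4n^3)$ steps without resets. In contrast, there are MDPs with $B=0$ on which any method that sees only the average reward and its derivatives up to a fixed order, with exponentially small errors, needs exponentially many queries. This remains true if it also sees a discounted start state objective and its derivatives. In the same query model, an exponential dependence on the horizon and on $B/\varepsilon$ is unavoidable.

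## 1 Introduction

Policy gradient methods commonly weight discounted action values by the undiscounted frequencies of the states. The resulting direction, studied by Baxter and Bartlett [2], is in general the gradient of neither the average nor the discounted reward. Kakade [6] raised two questions about discounting: how much average reward it loses, and what a smaller discount factor gains. He bounded the loss using the mixing of a single good policy. For gradient methods, his bound is local and assumes that the ascent converges.

This paper takes up the second question. The usual answer is that discounting reduces variance, which suggests that we should use the exact gradient whenever it is available. We show that this can be exponentially worse. For tabular policies with a floor on the action probabilities, the biased gradient reaches a nearly optimal average reward in time polynomial in the number of states. The other parameters of the bound are the accuracy, the number of actions, and the bias span of one optimal policy. We then prove that no method relying on approximate values and derivatives of the average reward has such a guarantee, even if it may also use the discounted reward from the start state.

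Earlier global rates for average reward policy gradient methods [5, 10, 18] involve the mixing times of all policies, or coefficients that measure how well one stationary distribution covers another. These quantities can be exponential in the number of states. Lee and Ryu [12] treat multichain problems by mirror ascent, which needs action values at all states. The closest results are those of Laroche and Tachet des Combes [11] and Wang *et al.* [17]. They show that tabular ascent with mismatched state weights converges asymptotically to the discounted optimum, and [17] compares the leading constants of the biased and unbiased rates. Nota and Thomas [15] show that the biased direction can lead to poor policies when parameters are shared between states. To our knowledge, our bounds are the first for this gradient that are free of both mixing and coverage, and our separation from the exact gradient is the first of its kind.

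Several ingredients are borrowed. The comparison with a single policy comes from [6], and the view of a projected step as policy improvement from [3]. Paying an exponential in the horizon for random exploration is familiar from finite horizon problems [4, 9]. Our lower bounds combine the chains with vanishing gradients of [1, 7], potential-based shaping [14], and the argument used for statistical queries [8].

## 2 The Reinforcement Learning Problem

A Markov decision process (MDP) has $n$ states, a set $U$ of $A\ge2$ actions, transition probabilities $p_{ij}(u)$, and rewards $r(i,u)\in[0,1]$. A policy $\mu$ gives each state $i$ a distribution $\mu(i)$ over actions, with entries $\mu_u(i)$. Its transition matrix is $P(\mu)$ and its vector of expected rewards is $r(\mu)$. A prime denotes a transpose, and vector inequalities hold entrywise.

**Assumption 1.** *For every policy $\mu$, the chain $P(\mu)$ has exactly one stationary distribution $\pi(\mu)$.*

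This only serves to define the average reward $\eta(\mu)\equiv\pi(\mu)'r(\mu)$ and its gradients. The sample path result, Theorem 3, does not need it.

For $\gamma\in[0,1)$, the *horizon* is $H\equiv1/(1-\gamma)$. The discounted values are

$$J(\mu)\equiv(I-\gamma P(\mu))^{-1}r(\mu),\qquad Q_u(\mu,i)\equiv r(i,u)+\gamma\sum_jp_{ij}(u)J(\mu,j),$$

and they lie in $[0,H]$. We use two standard identities [6, 7]:

$$\eta(\mu)=(1-\gamma)\pi(\mu)'J(\mu),\tag{1}$$

$$J(\tilde\mu)-J(\mu)=(I-\gamma P(\tilde\mu))^{-1}w,\qquad w(i)\equiv(\tilde\mu(i)-\mu(i))\cdot Q(\mu,i).\tag{2}$$

Following [6], we freeze the start distribution at $\pi(\mu)$ and define

$$F_\gamma(\tilde\mu,\mu)\equiv(1-\gamma)\pi(\mu)'J(\tilde\mu)\quad(\gamma<1),\qquad F_1(\tilde\mu,\mu)\equiv\eta(\tilde\mu).$$

The *biased gradient* is the derivative of $F_\gamma$ in $\tilde\mu$ at $\tilde\mu=\mu$. It is the array

$$[\tilde\nabla_\gamma\eta(\mu)]_{iu}=\pi(\mu,i)\,Q_u(\mu,i),$$

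defined up to a constant in each row, since action probabilities sum to one. The second derivative of $F_\gamma$ is the approximate Hessian of [6]. At $\gamma=1$ these are the exact gradient and Hessian of $\eta$.

Our only quantitative assumption concerns one policy.

**Assumption 2.** *There are a policy $\mu^*$, a number $\eta^*$, and a vector $h\in[0,B]^n$ such that $r(\mu^*)+P(\mu^*)h\ge\eta^*+h$.*

Under Assumption 1, or in any weakly communicating MDP, we may take $\eta^*$ to be the optimal average reward and $B$ the span of the bias vector of an optimal policy [16]. Thus $B$ limits the total reward that an optimal policy loses by starting in a bad state. It can be small even when that policy mixes slowly. We call $\mu$ *$\varepsilon$-optimal* if $\eta(\mu)\ge\eta^*-\varepsilon$.

## 3 Appropriateness of Following the Biased Gradient

Fix $\alpha\in(0,1)$, put $K\equiv A/\alpha$, and let $\Pi$ be the set of policies that give every action probability at least $1/K$. For any two policies with $\mu\in\Pi$,

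$$P(\tilde\mu)\le K\,P(\mu)\quad\text{entrywise}.\tag{3}$$

Choosing a policy in $\Pi$ amounts to controlling the MDP in which each action is replaced by a uniformly random one with probability $\alpha$. Hence some $\mu^\circ\in\Pi$ maximizes $J(\cdot,i)$ over $\Pi$ at all states at once, and we may take $\mu^\circ$ to be $(1-\alpha)$ times a deterministic policy plus $\alpha$ times the uniform policy. Let

$$b\equiv(1-\gamma)B+\alpha(1+B).$$

The next lemma is the comparison behind Theorem 1 of [6], written in terms of the span.

**Lemma 1.** *At every state, $(1-\gamma)J(\mu^\circ,i)\ge\eta^*-b$.*

*Proof.* Let $P$ and $r$ belong to the policy that follows $\mu^*$ with probability $1-\alpha$ and otherwise acts uniformly. Assumption 2 at a maximizer of $h$ gives $\eta^*\le1$. So

$$r+Ph-h\ge(1-\alpha)\eta^*-\alpha B\ge\eta^*-\alpha(1+B).$$

Apply $\sum_t\gamma^tP^t$ to both sides and use

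$$\sum_t\gamma^tP^t(Ph-h)=(1-\gamma)\sum_t\gamma^tP^{t+1}h-h\le B.$$

This proves the bound for this policy, which lies in $\Pi$, and hence for $\mu^\circ$. □

For $\mu\in\Pi$, let

$$a(\mu,i)\equiv\max_{\tilde\mu\in\Pi}\,(\tilde\mu(i)-\mu(i))\cdot Q(\mu,i)\in[0,H].$$

The largest improvement that the biased gradient predicts over $\Pi$ is then

$$\Gamma(\mu)\equiv\max_{\tilde\mu\in\Pi}\,(\tilde\mu-\mu)\cdot\tilde\nabla_\gamma\eta(\mu)=\pi(\mu)'a(\mu).$$

**Theorem 1.** *For every $\mu\in\Pi$ and every integer $L\ge1$,*

$$\eta(\mu)\ge\eta^*-b-\gamma^L-K^{L-1}\Gamma(\mu).$$

*More generally, if $\rho$ is a distribution with $\|\rho'P(\mu)-\rho'\|_1\le\zeta$, then*

$$\rho'r(\mu)\ge\eta^*-b-\gamma^L-K^{L-1}\big(\rho'a(\mu)+LH\zeta\big).\tag{4}$$

*Proof.* Write $a=a(\mu)$ and $D=J(\mu^\circ)-J(\mu)$. Equation 2 gives $D\le a+\gamma P(\mu^\circ)D$. Iterate this $L$ times, and use $D\le H$, $a\ge0$ and equation 3:

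$$D\le\sum_{t<L}\gamma^tK^tP(\mu)^ta+\gamma^LH.$$

Since $\|\rho'P(\mu)^t-\rho'\|_1\le t\zeta$, it follows that

$$(1-\gamma)\rho'D\le K^{L-1}\big(\rho'a+(L-1)H\zeta\big)+\gamma^L.$$

Also,

$$\rho'r(\mu)=\rho'(I-\gamma P(\mu))J(\mu)\ge(1-\gamma)\rho'J(\mu)-H\zeta.$$

These two bounds and Lemma 1 give equation 4. The first claim is the case $\rho=\pi(\mu)$. □

Unlike Theorem 3 of [6], this bound is not confined to a basin of attraction. It also holds when $\mu$ almost never visits the states where $\mu^*$ spends its time. Because $\mu^*$ does well from every state, a poor policy can be improved within $L$ steps of the states that it already visits.

## 4 Biased Gradient Methods

We now show that ascent finds good policies, although $\eta$ need not increase at each step. For an accuracy $\varepsilon\in(0,1]$, the *tuned parameters* are

$$H=\frac1\alpha=\frac{4(1+B)}\varepsilon,\qquad K=AH,\qquad L=\lceil H\ln(4/\varepsilon)\rceil,\qquad M\equiv K^{2L+2}.$$

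They satisfy $K\ge8$, $L\ge6$, and

$$b+\gamma^L+1/H\le\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon.\tag{5}$$

Consider the iteration

$$\mu_{k+1}=\mathrm{Proj}_\Pi(\mu_k+g_k/H),\tag{6}$$

where $\mu_0\in\Pi$ is arbitrary and the projection is Euclidean. The projection acts on each state separately, and it is unaffected by adding a constant to a row of $g_k$.

**Lemma 2.** *Let $\rho_0,\rho_1,\dots$ be any distributions on the states, and let $\xi_k\equiv\max_i\|g_k(i)-\rho_k(i)Q(\mu_k,i)\|_2$. Then*

$$\frac1T\sum_{k<T}\rho_k'a(\mu_k)\le2H\Big(\frac nT+\frac{n\sqrt A}T\sum_{k<T}\xi_k\Big)^{1/2}.$$

*Proof.* Let $\tilde\mu$ be the result of step $k$ with $g_k(i)$ replaced by $\rho_k(i)Q(\mu_k,i)$. Fix a state $i$, and write $a=a(\mu_k,i)$ and $s=\rho_k(i)/H$. If $s>0$, then $\tilde\mu(i)$ maximizes

$$(p-\mu_k(i))\cdot Q(\mu_k,i)-\|p-\mu_k(i)\|_2^2/(2s)$$

over the allowed distributions $p$. Moving a fraction $t$ of the way to the maximizer that defines $a$ gives a value of at least $ta-t^2/s$. Taking $t=sa/2\le1$ shows that

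$$(\tilde\mu(i)-\mu_k(i))\cdot Q(\mu_k,i)\ge\rho_k(i)a^2/(4H).$$

This is also true when $s=0$. These quantities are nonnegative at all states, so by equation 2 the same lower bound holds for $J(\tilde\mu,i)-J(\mu_k,i)$.

Projection does not increase distances, so $\|\mu_{k+1}(j)-\tilde\mu(j)\|_1\le\sqrt A\,\xi_k/H$ for all $j$. A second use of equation 2 gives $J(\mu_{k+1})\ge J(\tilde\mu)-H\sqrt A\,\xi_k$. Summing over states and steps,

$$\frac1{4H}\sum_{k<T}\sum_i\rho_k(i)a(\mu_k,i)^2\le nH+nH\sqrt A\sum_{k<T}\xi_k.$$

The Cauchy-Schwarz inequality completes the proof. □

**Theorem 2.** *Suppose each entry of $g_k$ is within $\delta$ of $\tilde\nabla_\gamma\eta(\mu_k)$, up to row constants. For all $\gamma\in[0,1)$, $\alpha\in(0,1)$ and $L\ge1$, iteration 6 satisfies*

$$\frac1T\sum_{k<T}\eta(\mu_k)\ge\eta^*-b-\gamma^L-2HK^{L-1}\sqrt{n/T+nA\delta}.$$

*With the tuned parameters, the right side is at least $\eta^*-\varepsilon$ whenever $T\ge nM$ and $\delta\le1/(nAM)$.*

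*Proof.* Apply Lemma 2 with $\rho_k=\pi(\mu_k)$ and $\xi_k\le\sqrt A\,\delta$, and average Theorem 1 over $k$. With the tuned parameters, the last term is at most

$$2HK^{L-1}\sqrt{2/M}=\frac{2\sqrt2}{A^2H}\le\frac3{4H},\tag{7}$$

so equation 5 applies. □

Estimating $\tilde\nabla_\gamma\eta$ takes as long as the current policy needs to mix, and we have no bound on that time. However, Lemma 2 accepts any state weights, and the expected state frequencies over $N$ steps are always within $2/N$ of being invariant. So the agent does not have to wait. Algorithm 1 runs the estimator of [2] on consecutive blocks of one trajectory.

**Algorithm 1: Biased gradient ascent along one sample path**

> Start in any state with any $\mu_0\in\Pi$.
>
> For $k=0,1,2,\dots$:
>
> 1. Set $z=\Delta=0\in\Re^{n\times A}$.
> 2. Repeat $N$ times: in the current state $x$, take an action $u\sim\mu_k(x)$, and set $z\leftarrow\gamma z+e_{xu}/\mu_{k,u}(x)$ and $\Delta\leftarrow\Delta+r(x,u)z$.
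> 3. Set $\mu_{k+1}=\mathrm{Proj}_\Pi(\mu_k+\Delta/(NH))$.

Here $e_{xu}$ is the array with a single 1 in position $(x,u)$.

**Theorem 3.** *In any finite MDP satisfying Assumption 2, run Algorithm 1 with the tuned parameters and $N\ge n^2M^3$. For every $T\ge nM$, the expected reward per step over the first $TN$ steps is at least $\eta^*-\varepsilon$. With probability 1, the lower limit of the reward per step is at least $\eta^*-\varepsilon$.*

*Proof.* Condition on the history before block $k$, and number the steps of this block $0,\dots,N-1$. Write

$$Q_t=Q_{u_t}(\mu_k,x_t),\qquad\bar Q_t=\sum_jp_{x_tj}(u_t)J(\mu_k,j),\qquad\psi_t=e_{x_tu_t}/\mu_{k,u_t}(x_t).$$

The reward at step $t$ is $Q_t-\gamma\bar Q_t$, and the trace is $z_t=\gamma z_{t-1}+\psi_t$. Therefore

$$\Delta=\sum_{t=0}^{N-1}\psi_tQ_t+\gamma\sum_{t=1}^{N-1}z_{t-1}(Q_t-\bar Q_{t-1})-\gamma z_{N-1}\bar Q_{N-1}.$$

Let $\rho_k$ be the empirical distribution of $x_0,\dots,x_{N-1}$. Given the history up to $x_t$, the mean of $\psi_tQ_t$ has $Q(\mu_k,x_t)$ in row $x_t$ and zeros elsewhere. So the first sum is the array with rows $N\rho_k(i)Q(\mu_k,i)$, plus a sum of martingale differences. The second sum also consists of martingale differences.

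We have $\|\psi_t\|_2\le K$ and $\|z_t\|_2\le KH$. By orthogonality of martingale differences, the error of $g_k=\Delta/N$ in Lemma 2 has conditional mean

$$E\xi_k\le\frac{KH\sqrt N+KH^2\sqrt N+KH^2}N\le\frac{3KH^2}{\sqrt N}\le\frac1{n\sqrt A\,M}.$$

The conditional mean $\bar\rho_k$ of $\rho_k$ is the average of $N$ consecutive distributions of the chain. Hence $\|\bar\rho_k'P(\mu_k)-\bar\rho_k'\|_1\le2/N$. The conditional mean of the reward per step in the block is $\bar\rho_k'r(\mu_k)$, and by equation 4 it is at least

$$\eta^*-b-\gamma^L-K^{L-1}\bar\rho_k'a(\mu_k)-2LHK^{L-1}/N.$$

The last term is at most $1/(4H)$. By Lemma 2, Jensen's inequality and equation 7, the expected average over $k<T$ of $K^{L-1}\bar\rho_k'a(\mu_k)$ is at most $3/(4H)$. Equation 5 proves the first claim.

The block rewards, the numbers $\rho_k'a(\mu_k)$, and the errors $\xi_k$ are bounded. By the strong law for martingales, the average of each of these sequences differs from the average of its conditional means by $o(1)$ almost surely. Lemma 2 holds on every path, so the same bounds prove the second claim. □

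A polynomial dependence on $n$ does not require projections. Consider the softmax policy with a floor,

$$\mu_u(\theta,i)=(1-\alpha)s_u(i)+\alpha/A,\qquad s_u(i)\equiv e^{\theta_{iu}}/Z(i),\qquad Z(i)\equiv\sum_ue^{\theta_{iu}}.$$

Ascent on the biased gradient with respect to $\theta$, with step size $1/H$, is

$$\theta_{iu}\leftarrow\theta_{iu}+\frac{\pi(\mu,i)\,s_u(i)\,c_u(i)}H,\qquad c_u(i)\equiv(1-\alpha)\big(Q_u(\mu,i)-s(i)\cdot Q(\mu,i)\big).\tag{8}$$

The difficulty is that a saturated softmax can keep a poor action for a long time while its gradient is tiny. We control this by giving each state its own clock.

**Theorem 4.** *Run iteration 8 without errors from $\theta=0$, with the tuned parameters. If $T\ge(nK^7)^{3A^L}$, then $\frac1T\sum_{k<T}\eta(\mu_k)\ge\eta^*-\varepsilon$.*

*Proof.* At each state $\sum_us_uc_u=0$, and the update moves $\theta_{iu}$ in the direction of the sign of $c_u$. The new softmax weights $s^+$ therefore satisfy $\sum_us^+_uc_u\ge0$. By equation 2, $J(\mu_k)$ is nondecreasing in $k$.

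Fix a state $i$, and define the clocks

$$\tau_k(i)\equiv\sum_{j<k}\pi(\mu_j,i),\qquad v_k\equiv\sum_{j<k}\pi(\mu_j,i)/Z_j(i).$$

The update preserves $\sum_u\theta_{iu}=0$, so $Z\ge1$ and $v_k\le\tau_k(i)$. Put $y_u=e^{-\theta_{iu}}$, so that $y_us_u=1/Z$. Each change in $\theta_{iu}$ has size at most 1. Using $e^{-z}\le1+2|z|$ on $[-1,1]$ and $e^{-z}\le1-z/2$ on $[0,1]$, we obtain

$$y_{u,k}\le1+2v_k,\qquad y_{u,k+1}\le y_{u,k}-\frac{c_u}{2H}(v_{k+1}-v_k)\quad\text{if }c_u\ge0.\tag{9}$$

Since $\prod_uy_u=1$, the first bound gives $Z_k\le A(1+2v_k)^{A-1}$. Hence

$$\tau_k(i)\le A(1+2v_k)^A.\tag{10}$$

Let $\omega=1/(4H)$, $t_0=1$ and $d_0=H$, and define

$$t_{\ell+1}=(nK^7t_\ell)^A,\qquad d_{\ell+1}=\gamma d_\ell+2\omega.$$

We claim that $\tau_k(i)\ge t_\ell$ implies $J(\mu_k,i)\ge J(\mu^\circ,i)-d_\ell$, for all $i$, $k$ and $\ell$. This is clear for $\ell=0$. Assume it for $\ell$, and suppose that it fails for $\ell+1$ at state $i$ and step $k$.

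Let $k_0\le k$ be the first step at which $\tau(i)$ reaches $t'\equiv nKHt_\ell/\omega$. Stationarity and equation 3 give $\tau(j)\ge\tau(i)P(\mu^\circ)_{ij}/K$ at every step. So from step $k_0$ on, every $j$ with $P(\mu^\circ)_{ij}\ge\omega/(nH)$ has $\tau(j)\ge t_\ell$. The remaining successors have total probability at most $\omega/H$. At these steps the current policy $\mu$ thus satisfies

$$\mu^\circ(i)\cdot Q(\mu,i)\ge J(\mu^\circ,i)-\gamma d_\ell-\omega.$$

By monotonicity, $J(\mu,i)<J(\mu^\circ,i)-\gamma d_\ell-2\omega$ at all steps up to $k$. So the action $u$ favored by $\mu^\circ(i)$ has $c_u\ge\omega$ from step $k_0$ to step $k$. Since $y_u$ stays positive, equation 9 gives

$$v_k-v_{k_0}\le(2H/\omega)(1+2v_{k_0}).$$

Using $v_{k_0}\le t'+1$,

$$1+2v_k\le(1+16H^2)(2t'+3)\le340\,nKH^4t_\ell\le nK^7t_\ell/2.$$

Equation 10 now gives $\tau_k(i)<t_{\ell+1}$, a contradiction. This proves the claim.

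We have $(1-\gamma)d_L\le\gamma^L+1/(2H)$ and $t_L\le(nK^7)^{2A^L}$. By equation 1 and Lemma 1,

$$\eta(\mu_k)\ge\eta^*-b-\gamma^L-\frac1{2H}-\sum_{i:\,\tau_k(i)<t_L}\pi(\mu_k,i).$$

The last term sums over all $k$ to at most $n(t_L+1)\le T/(2H)$. Equation 5 completes the proof. □

For fixed $A$, $B$ and $\varepsilon$, this bound is polynomial in $n$. Its degree is exponential in the horizon, as in the lower bound of Li *et al.* [13] for softmax ascent on the ordinary discounted objective.

## 5 Exact Gradient and Hessian Methods

We now show that these guarantees depend on discounting. As coordinates for a policy we use the probabilities of the first $A-1$ actions in each state.

A *$\gamma$-query* of order $d\ge1$ and accuracy $\delta$ at a policy $\mu$ returns all partial derivatives of $F_\gamma(\cdot,\mu)$ at $\mu$ of orders $1,\dots,d$. Each may carry an arbitrary error of size at most $\delta$. For $\gamma=1$, the query also returns $\eta(\mu)$ to this accuracy.

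An algorithm may be randomized, may query any policies adaptively, and finally outputs a policy. With $\gamma=1$, this covers gradient ascent with any step sizes, line searches, Newton's method, and derivative-free search on $\eta$.

We use the following family of *locks*. Fix $\gamma\in(0,1]$, $A\ge3$ and $m\ge1$. The states are $0,\dots,m$, so $n=m+1$. Each state $i<m$ has a secret action $\sigma_i$. Let

$$q=\frac1{6m},\qquad\beta=\gamma(1-q),\qquad p_0=\frac{\beta^2}{1+\beta+\beta^2},\qquad p_i=\frac{\beta^2+\beta^4}{1+\beta^2+\beta^4}\quad(0<i<m).$$

All the $p_i$ are at most $2/3$. At each step, the process restarts at state 0 with probability $q$. Otherwise it makes a *move*. The action $\sigma_i$ moves from $i$ up to $i+1$ with probability $p_i$, and moves down otherwise. Every other action moves down, as does every action in state $m$. Moving down from 0 means staying there. Because of the restarts, Assumption 1 holds and every policy mixes in $O(n)$ steps.

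Let $W_{ij}(u)$ be the probabilities of the moves. The rewards are

$$r(i,u)=1+\mathbf 1\{i=m\}+\beta\sum_jW_{ij}(u)\phi(j)-\phi(i),\qquad\phi(i)\equiv\frac{\beta^{3(m-i)}}{1-\beta^4}.\tag{11}$$

The $p_i$ satisfy $p_0\beta^{-2}+(1-p_0)\beta=1$ and $p_i\beta^{-2}+(1-p_i)\beta^4=1$ for $i>0$. It follows that every secret action earns exactly 1, as does every action in state $m$. Any other action earns $1-\beta^{3(m-i)}$ if $i>0$, and $1-(1-\beta)\phi(0)$ if $i=0$. The rewards therefore lie in $[0,1]$, and Assumption 2 holds with $\eta^*=1$ and $B=0$.

For a discount factor $\kappa\in[0,1]$, define

$$\lambda=(1-\kappa)\pi(\mu)+\kappa qe_0,\qquad G(\tilde\mu)=\big(I-\kappa(1-q)W(\tilde\mu)\big)^{-1},\qquad f_\kappa(\tilde\mu,\mu)=\lambda'G(\tilde\mu)e_m,$$

where $e_i$ is a unit vector. The $\kappa$-discounted state distribution $o$ of $\tilde\mu$, started from $\pi(\mu)$, satisfies $o'=\lambda'+\kappa(1-q)o'W(\tilde\mu)$. For $\kappa=1$, the stationary distribution of $\tilde\mu$ satisfies the same equation. Hence $F_\kappa(\tilde\mu,\mu)=\lambda'G(\tilde\mu)r(\tilde\mu)$. When $\kappa=\gamma$, equation 11 turns this into

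$$F_\gamma(\tilde\mu,\mu)=1-\lambda'\phi+f_\gamma(\tilde\mu,\mu).\tag{12}$$

Only the last term depends on $\tilde\mu$. Although the secret action has the best immediate reward in every state, the derivatives of $F_\gamma$ respond only to visits to state $m$.

For $\kappa=\gamma$ the entries of $\lambda$ sum to $1-\beta$, so $\lambda'\phi\ge(1-\beta)\phi(0)\ge\beta^{3m}/4\ge\gamma^{3m}/8$. Setting $\tilde\mu=\mu$ in equation 12 gives

$$\eta(\mu)\le1-\gamma^{3m}/8+\pi(\mu,m).\tag{13}$$

**Lemma 3.** *Let $\vartheta=1/(24mA)$ and $R=12n^2(24dmA^2)^d$, and define*

$$Y(\mu)\equiv\prod_{i<m}y_i,\qquad y_i\equiv\frac{2(\mu_{\sigma_i}(i)+\vartheta)}{1-2\vartheta}.$$

*Then $\pi(\mu,m)\le Y(\mu)$. For every $\kappa\in[0,1]$, the function $f_\kappa(\cdot,\mu)$ and its partial derivatives up to order $d$ are at most $RY(\mu)$ in size at $\mu$. If $\mu$ is fixed and $\sigma$ is uniformly random, then $EY(\mu)\le2(2/A)^m$.*

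*Proof.* Let $\tilde\mu$ have complex coordinates within $\vartheta/A$ of those of $\mu$. Every action probability then changes by at most $\vartheta$. The absolute row sums of $W(\tilde\mu)$ are at most $1+2\vartheta\le1+q/2$. So $G$ is analytic on this polydisc, with entries of size at most $2/q$.

A path of moves from $s$ to $t>s$ crosses each edge between them once more upward than downward, and crosses every other edge equally often in both directions. Reversing the paths in the power series for $G$ gives

$$|G_{st}|=|G_{ts}|\prod_{i=s}^{t-1}\frac{|W_{i,i+1}|}{|W_{i+1,i}|}\le|G_{ts}|\prod_{i=s}^{t-1}y_i,$$

since $|W_{i,i+1}|\le\frac23(\mu_{\sigma_i}(i)+\vartheta)$ and $|W_{i+1,i}|\ge\frac13(1-2\vartheta)$.

First take $\tilde\mu=\mu$ and $\kappa=1$. Then the entries of $G$ are at most $1/q$, and

$$\pi(\mu,s)=qG_{0s}\le\prod_{i<s}y_i.$$

This proves the first claim, and shows that $\lambda(s)\le\prod_{i<s}y_i$ for every $\kappa$. On the whole polydisc we therefore have

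$$|f_\kappa|\le\sum_s\lambda(s)|G_{sm}|\le(2n/q)Y\le12n^2Y.$$

Cauchy's estimates give the second claim. Finally, the $y_i$ are independent, with mean $(2/A)(1+A\vartheta)/(1-2\vartheta)$, and $\big((1+A\vartheta)/(1-2\vartheta)\big)^m\le2$. □

**Theorem 5.** *Let $\gamma\in(0,1]$, $A\ge3$ and $\varepsilon\le\gamma^{3m}/16$. Suppose an algorithm makes at most $T$ $\gamma$-queries of order $d$ and accuracy $\delta$. There are an MDP with $m+1$ states and $B=0$, and a choice of errors, for which its output is $\varepsilon$-optimal with probability at most*

$$2\Big(\frac2A\Big)^m\Big(\frac{RT}\delta+16\gamma^{-3m}\Big).$$

*Proof.* Draw a lock with $\sigma$ uniformly random. The *null answer* to a query reports all derivatives as zero and, if $\gamma=1$, reports the value $1-q\phi(0)$. It does not depend on $\sigma$. By equation 12 and Lemma 3, it has accuracy $\delta$ whenever $RY(\mu)\le\delta$. We give the null answer in that case and the true answer otherwise.

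Fix the random choices of the algorithm, and run it on null answers alone. This determines at most $T$ queries and an output, none of which depends on $\sigma$. The real run is the same unless one of these queries has $Y>\delta/R$. If the runs are the same and the output is $\varepsilon$-optimal, then equation 13 and Lemma 3 show that the output has $Y\ge\gamma^{3m}/16$.

Markov's inequality and a union bound give the stated probability on average over $\sigma$, and hence for some $\sigma$. □

For the exact gradient we take $\gamma=1$ and $\varepsilon=1/16$. Then $T/\delta$ must be exponential in $n$, whereas Theorem 2 achieves $T/\delta=O(n^2)$ for fixed $A$.

Plain gradient ascent on $\eta$ fails even without errors. If $A=3$, every policy whose probabilities are all at most $0.4$ has $Y\le0.9^m$. For large $m$, no such policy is $1/16$-optimal. Ascent from the uniform policy cannot leave this set until its step sizes sum to an exponentially large number.

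For $\gamma<1$, the theorem allows

$$m=\left\lfloor\frac{\ln(1/(16\varepsilon))}{3\ln(1/\gamma)}\right\rfloor.$$

So for $\gamma\ge0.9$ and small $\varepsilon$, we need $T/\delta\ge A^{\Omega(H\ln(1/\varepsilon))}$. When $B=0$, Theorem 2 with $\alpha$ proportional to $\varepsilon$ achieves $T/\delta\le n^2(A/\varepsilon)^{O(H\ln(1/\varepsilon))}$. For $A\ge1/\varepsilon$, the two exponents agree up to a constant factor.

There is a second way to remove the bias, which is to differentiate the discounted reward from the start state exactly (see [15]). This does not help either.

**Theorem 6.** *Fix $\kappa\in(0,1)$ and $d\ge1$. There is a $c>0$ such that the following holds for all large $n$. Suppose an algorithm makes at most $e^{cn}$ queries. Each returns, to accuracy $e^{-cn}$, the values and derivatives up to order $d$ of both the average reward and the $\kappa$-discounted reward from the start state. There are an MDP with $n$ states, three actions and $B=0$, and a choice of errors, for which its output is $1/16$-optimal with probability at most $e^{-cn}$.*

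*Proof.* Use the locks with $\gamma=1$ and start state 0. Let $\ell=\lfloor m/4\rfloor$, and condition on $\sigma_0,\dots,\sigma_{\ell-1}$. The discounted reward is

$$\sum_t\kappa^te_0'P(\tilde\mu)^tr(\tilde\mu).$$

Its terms with $t<\ell$ involve only the secrets on which we have conditioned. On the polydisc of Lemma 3, the other terms have total size at most $2\sum_{t\ge\ell}\kappa^t(1+q/2)^t=O(\kappa^\ell)$. By Cauchy's estimates, the truncated sum and its derivatives are therefore accurate to $e^{-cn}$, if $c$ is small and $n$ is large. We add them to the null answer.

For any policy determined by the conditioned secrets, the conditional mean of $Y$ is at most

$$2\cdot2^\ell(2/3)^{m-\ell}\le2(16/27)^{m/4}.$$

The proof of Theorem 5 now bounds the probability of success by $2(16/27)^{m/4}(Re^{2cn}+16)$. This is at most $e^{-cn}$ for small $c$ and large $n$. □

On these same MDPs, the biased gradient with the same discount factor $\kappa$ succeeds. By Theorem 2, $O(n)$ queries of accuracy $\Omega(1/n)$ make the average loss at most $1/32$. A randomly chosen iterate is then $1/16$-optimal with probability at least $1/2$.

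Finally, no choice of discount factors avoids the exponential dependence of $M$ on $B/\varepsilon$.

**Theorem 7.** *Let $A\ge3$, $\varepsilon\le1/16$ and $m=\lfloor B/(96\varepsilon)\rfloor\ge1$. Suppose an algorithm makes at most $T$ queries of order $d$ and accuracy $\delta$, choosing a discount factor in $[0,1]$ for each. There are an MDP with $m+1$ states and optimal bias span at most $B$, and a choice of errors, for which its output is $\varepsilon$-optimal with probability at most $2(2/A)^m(RT/\delta+16)$.*

*Proof.* Take the transitions of the locks with $\gamma=1$. By equations 12 and 13, the policy $\sigma$ maximizes $\pi(\mu,m)$, and this maximum is at least $1/8$.

Now replace the rewards by $16\varepsilon\mathbf 1\{i=m\}$. The policy $\sigma$ remains optimal. Assumption 2 holds with equality for $h=\sum_t(1-q)^tW(\sigma)^tr$, whose entries lie in $[0,16\varepsilon/q]\subseteq[0,B]$. An $\varepsilon$-optimal policy must have $\pi(\mu,m)\ge1/16$, and so $Y(\mu)\ge1/16$.

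For every $\kappa$ we now have $F_\kappa=16\varepsilon f_\kappa$. By Lemma 3, the answer that reports only zeros has accuracy $\delta$ whenever $RY(\mu)\le\delta$. The proof of Theorem 5 applies with this null answer. □

## 6 Discussion

The discount factor controls a trade-off that is present even without sampling noise. With horizon $H$, the discounting itself loses at most $B/H$ in average reward. The worst case cost of optimizing with the resulting gradient is polynomial in the number of states and exponential in $H$, up to logarithms. The horizon should therefore be of order $(1+B)/\varepsilon$. Making it longer, in order to bring the gradient closer to $\nabla\eta$, can make the problem exponentially harder.

Equation 11 shows why. The average reward is unchanged by adding a potential difference to the rewards, so it cannot see a reward for progress that is taken back when the progress is undone. Such rewards can reduce $B$ to zero. A gradient with a short horizon does see them, and it applies what it sees wherever the agent currently spends its time. The gradient of the discounted start state objective sees them too, but only near the start.

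The results have limits. The convergence theorems are for tabular policies with a floor on the action probabilities, and they bound the average over iterates. Theorem 1 does not involve the number of states, and it applies to any convex subclass of $\Pi$ that contains the maximizers defining $\Gamma$. We do not prove that ascent converges in such classes. We have also not tried to optimize the factor $n^3$ in Theorem 3.

The lower bounds concern methods that see only objectives and their derivatives. They do not apply to methods that also use the visited states, for example through a Fisher matrix or exploration bonuses. Bonuses do give a polynomial dependence on $B/\varepsilon$ [18], and Theorem 7 shows that some such additional information is necessary.
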